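# Computing Minimax Sequential Tests for Finite Observation Sequences: The Role of Dependence on the Change Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the cost of computing an optimal randomized sequential test under Lorden's measure for $N$ observations from a finite alphabet. When the post-change probabilities may depend on the change time, we prove that approximating the minimax delay within $N^{1-\delta}$ is PSPACE-hard for every fixed $0<\delta<1$. This holds even for independent binary observations and in-control average run length $N/2$. When the post-change conditional probabilities do not depend on the change time, we construct, with high probability, a test within $\varepsilon$ of the minimax delay in time quasi-polynomial in $N/\varepsilon$. The construction allows arbitrary dependence among the observations and any in-control average run length up to $N$, and requires a conditional simulator and the likelihood ratios. Under Pollak's measure such a construction is possible in both cases.

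*MSC:* Primary 62L10; secondary 62L15, 68Q17.

## 1. Introduction

A control chart should signal soon after the distribution of a process changes and should rarely signal before. Lorden (1971) judged a chart by its expected delay under the worst change time and the worst preceding history. For observations that are i.i.d. before and after the change, Moustakides (1986) proved that the CUSUM test of Page (1954) is exactly optimal under this measure. His theorem is useful because the optimal test is also easy to run.

For dependent observations, and for independent observations whose post-change distribution depends on the change time, the standard optimality results are asymptotic; see Lai (1998) and Liang, Tartakovsky and Veeravalli (2023). The measure of Pollak (1985), which averages over the preceding history, has usually been regarded as the harder one. Tajer (2026) gives a non-asymptotic treatment of it for i.i.d. models.

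Han, Tsung and Xian (2019) considered finitely many observations with general dependence, and constructed an optimal test for each of a family of weighted average delays. Two difficulties remain. Their optimality is not in Lorden's sense, although their simulations show that the truncated CUSUM test can be beaten in that sense. Also, their control limit comes from backward induction over all histories. They simplify it by assuming both that the observations form a Markov chain and that the post-change conditional densities do not depend on the change time. This leads to two questions. Can a minimax test be computed for a general finite sequence? If not, which of the two assumptions is needed?

We show that, if quasi-polynomial time is allowed, only the second assumption matters. Without it, Lorden's problem is PSPACE-hard even for independent coin tosses (Theorem 1). Unless the polynomial hierarchy collapses, nearly optimal tests then cannot always be run efficiently, however long one spends designing them (Corollary 1). With it, an $\varepsilon$-optimal test can be computed by simulation in quasi-polynomial time for any dependence structure on a finite alphabet (Theorem 2). Pollak's problem needs neither assumption (Theorem 3).

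We know of no earlier hardness theorem for Lorden's problem, and of no subexponential algorithm for it under general dependence. Hardness is known for decentralized detection (Tsitsiklis and Athans 1985) and for games against nature (Papadimitriou 1985; Condon *et al.* 1997). Those problems have several observers or many actions, whereas a control chart can only stop. The closest algorithms are those of Goldberg and Chen (2018) for optimal stopping and of Cetin, Chen and Goldberg (2025) for online packing. Both allow general dependence, with running-time bounds at least exponential in $1/\varepsilon$.

Section 2 defines the measures and states the hardness theorem. Section 3 presents the computable test, and Section 4 compares the two measures. Section 5 contains concluding remarks. The proofs are in the Appendix.

## 2. Minimax sequential tests for finite observations

Let $X_1,\dots,X_N$, $N\ge2$, take values in a finite set. Their law is $\mathbf P_0$ when there is no change. The law $\mathbf P_k$ for a change at time $k$, $1\le k\le N$, agrees with $\mathbf P_0$ on $X_1,\dots,X_{k-1}$ and is absolutely continuous with respect to $\mathbf P_0$. For $j\ge k$, write

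$$\Lambda_j^{(k)}=\frac{p^{(k)}_{1j}(X_j\mid X_1,\dots,X_{j-1})}{p_{0j}(X_j\mid X_1,\dots,X_{j-1})}$$

for the ratio of the post-change to the pre-change conditional probability. The post-change probabilities *do not depend on the change time* if

$$\Lambda_j^{(k)}=\Lambda_j\qquad(1\le k\le j\le N).\tag{1}$$

### 2.1 Performance measures of sequential tests

Since the observations are discrete, we allow randomization. Let $\mathfrak F_n$ be generated by $X_1,\dots,X_n$ and independent uniform variables $U_1,\dots,U_n$. A test is a stopping time $T\in\{1,\dots,N+1\}$, where $N+1$ means no alarm. As in Han, Tsung and Xian (2019), the delay is $(T-k)^+$. Lorden's and Pollak's measures are

$$\mathcal J_L(T)=\max_{k\le N}\operatorname{ess\,sup}\mathbf E_k[(T-k)^+\mid\mathfrak F_{k-1}],\qquad
\mathcal J_P(T)=\max_{k\le N}\mathbf E_k[T-k\mid T\ge k].$$

The second maximum is over those $k$ with $\mathbf P_0(T\ge k)>0$. The minimax delays at in-control average run length $\gamma$ are

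$$\mathcal D_L(\gamma)=\inf_{\mathbf E_0T\ge\gamma}\mathcal J_L(T),\qquad \mathcal D_P(\gamma)=\inf_{\mathbf E_0T\ge\gamma}\mathcal J_P(T).$$

### 2.2 Post-change probabilities that depend on the change time

**Definition 1.** *A binary model is a table of rational numbers $\nu_{kj}\in[-\frac12,\frac12]$, $1\le k\le j\le N$. The observations take the values $\pm1$ and are independent under every law. They have mean zero before the change, and $\mathbf E_kX_j=\nu_{kj}$ for $j\ge k$.*

The model is thus listed explicitly, and every one-step likelihood ratio lies in $[\frac12,\frac32]$. Recall that PSPACE, the class of problems solvable with polynomial memory, contains NP and the whole polynomial hierarchy.

**Theorem 1.** *Fix $0<\delta<1$. Given a binary model and a rational number $d$, it is PSPACE-hard to distinguish between*

$$\text{(a)}\quad\mathcal D_L(N/2)\le d\qquad\text{and}\qquad\text{(b)}\quad\mathcal D_L(N/2-N^{1-\delta})>d+2N^{1-\delta}.$$

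*In particular, computing $\mathcal D_L(N/2)$ within $N^{1-\delta}$ is PSPACE-hard.*

**Corollary 1.** *Fix $0<\delta<1$. Suppose that every binary model has a test with $\mathbf E_0T\ge N/2$ and $\mathcal J_L(T)\le\mathcal D_L(N/2)+N^{1-\delta}$ whose decisions are computed, from the observations and fair random bits, by Boolean circuits of size bounded by a fixed polynomial in $N$. Then $\mathrm{PSPACE}=\Sigma_3^p$, so the polynomial hierarchy collapses.*

**Remark 1.** Ritov (1990) and Moustakides (2008) interpret Lorden's measure through an opponent who times the change while watching the data. If the opponent uses nonnegative weights $w_k=w_k(X_1,\dots,X_{k-1})$ with $\sum_{k\le n}\mathbf E_0w_k=1$, the data have $\mathbf P_0$-density

$$L_w=\sum_{k=1}^n w_k\prod_{j=k}^n\Lambda_j^{(k)}.\tag{2}$$

This is the test statistic of Han, Tsung and Xian. We build a model in which making $L_w$ close to $1$ amounts to winning the interactive proof of Shamir (1992) and Shen (1992).

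## 3. Computable control limits

For general dependence we describe the model by a *simulator*. Given a history, it draws the next observation under any specified law, and it returns the likelihood ratios as rational numbers. Let $S$ bound the number of bits in one observation, one likelihood ratio, $\gamma$ or $\varepsilon$. We count bit operations, simulator calls and tosses of coins with rational probabilities.

**Theorem 2.** *Assume (1), with no restriction on the dependence among the observations. Let $1\le\gamma\le N$ and $0<\varepsilon<1$. There is a randomized algorithm which, with probability at least $1-2^{-N}$, determines $\mathcal D_L(\gamma)$ within $\varepsilon$ and defines a test $T$ with*

$$\mathbf E_0T\ge\gamma,\qquad\mathcal J_L(T)\le\mathcal D_L(\gamma)+\varepsilon.$$

*The total cost of designing the test and running it on any observation sequence is*

$$(NS/\varepsilon)^{O(\log^4(N/\varepsilon))}.\tag{3}$$

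The probability refers to the simulations, which are independent of the monitored data. When they succeed, the delay bound holds after every history, however rare.

Up to rounding, the test uses the statistic

$$Y_0=0,\qquad Y_n=\max\{Y_{n-1},b_{n-1}\}\Lambda_n,$$

and signals when $Y_n$ reaches a control limit. The floor $b_n$ and the limit are randomized and depend on the history. To meet the constraint on $\mathbf E_0T$, the alarm is postponed by one step with probability $\varepsilon/2$.

The algorithm alternates two operations. Given the limits, it finds floors that enforce the delay bound. It then evaluates the resulting test and updates the limits. The main point of the proof is that $O(\log^2(N/\varepsilon))$ alternations suffice, so the simulations are nested only to polylogarithmic depth.

**Remark 2.** Several ingredients are known. The floor is a running-maximum Lagrange multiplier, as in Marcet and Marimon (2019). Finding it through one stopping problem per level follows Karatzas and Shreve (1984). The update is entropy-regularized policy iteration (see Cen *et al.* 2022). Evaluating an iteration only at the histories where it is needed follows Kearns, Mansour and Ng (2002) and Cetin, Chen and Goldberg (2025).

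## 4. Comparison of Lorden's and Pollak's measures

Under Pollak's measure the opponent's weights are constants, and assumption (1) can be dropped.

**Theorem 3.** *Theorem 2 holds without assumption (1) if $\mathcal J_L$ and $\mathcal D_L$ are replaced by $\mathcal J_P$ and $\mathcal D_P$.*

**Table 1.** Cost of finding the minimax delay within one observation, for finite alphabets and $\gamma\le N$.

| Measure | With assumption (1) | Without assumption (1) |
|---|---|---|
| Pollak | at most quasi-polynomial | at most quasi-polynomial |
| Lorden | at most quasi-polynomial | PSPACE-hard, even for independent observations |

Thus (1) cannot be removed from Theorem 2 unless every problem in PSPACE has a randomized quasi-polynomial algorithm.

## 5. Concluding remarks

The hardness arises from combining the worst pre-change history with post-change probabilities that depend on the change time. Removing either feature gives a quasi-polynomial algorithm, whatever the dependence among the observations.

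The results have limits. The hard models contain weak, transient changes and have delays of order $N$. Theorem 1 therefore concerns relative error $N^{-\delta}$, and does not conflict with first-order asymptotic optimality. The algorithms are too expensive for routine use. We do not know whether Theorem 2 holds in polynomial time, or whether Theorem 1 holds when $\nu_{kj}$ depends only on $j-k$.

## APPENDIX: PROOFS OF THEOREMS

### Proof of Theorem 1

**Step I. A game on a graph.** A *path game* has vertex layers $V_0=\{o\},V_1,\dots,V_M$, sets $E_l$ of arcs from $V_{l-1}$ to $V_l$, signs $a(e)\in\{\pm1\}$, and indices $i(l)\le l$. Parallel arcs are allowed. The player starts at $o$. At step $l$ a new fair coin $\omega_l\in\{\pm1\}$ is shown, and the player must extend the path by an arc $e\in E_l$ with $a(e)=\omega_{i(l)}$. The player wins by completing $M$ steps.

We claim that it is PSPACE-hard to distinguish games that can be won with certainty from games that cannot be won with probability above $1/2$. This follows from Shen's (1992) protocol, which we recall in order to check its memory requirement.

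Take a quantified Boolean formula $Q_1u_1\cdots Q_pu_p\,\Phi$, where $\Phi$ is in conjunctive normal form with at most three literals per clause. We may assume that each variable occurs at most three times. Indeed, its occurrences can be replaced by innermost existential copies, tied to it by a cycle of implications.

Let $f$ be the product over the clauses of $1-\prod(1-\text{literal})$, where a literal is $u_i$ or $1-u_i$. If $f_0,f_1$ are the restrictions of a polynomial to $u_i=0,1$, define

$$\forall_i f=f_0f_1,\qquad \exists_i f=f_0+f_1-f_0f_1,\qquad R_if=(1-u_i)f_0+u_if_1.$$

Write the word $Q_1R_1Q_2R_1R_2\cdots Q_pR_1\cdots R_p$ as $O_1\cdots O_t$, and put $f^{(j)}=O_{j+1}\cdots O_tf$. Each $f^{(j)}$ has degree at most three in each variable, and $f^{(0)}$ is the truth value. Work over a field $\mathbb F$ whose size is a power of two between $6t$ and $12t$.

The protocol starts with the point $u=0$ and the claim $c=1$. In round $j$, let $O_j$ act on $u_i$. The player names a univariate polynomial $g$ of degree at most three. The formula for $O_j$, applied to $g(0),g(1),u_i$, must give $c$. A uniform $r\in\mathbb F$ then replaces $u_i$, and $g(r)$ replaces $c$. At the end, $c=f(u)$ is required.

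If the formula is true, the player always wins by naming the restrictions of the $f^{(j)}$. If it is false, a wrong claim becomes correct with probability at most $3/|\mathbb F|$ per round. The winning probability is then at most $1/2$.

Run the protocol on a fixed timetable, forming each $r$ from the coins shown just after $g$ is chosen. Every coordinate of $u$ can then be reread from coins with known indices, and $f(u)$ can be evaluated one clause at a time. Only a bounded number of field elements need be remembered, so there are polynomially many memory states. Take these as the vertices. Reading a coin is represented by two arcs of opposite signs, each free choice by parallel arcs of both signs, and a failed check by a dead end. This proves the claim.

**Step II. The binary model.** Given a path game, arrange the times $1,\dots,n$ in the following order:

- the reference time $1$;
- for $l=1,\dots,M$, two recorder times $l^+,l^-$, a coin time $c_l$, and one time for each arc $e\in E_l$;
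- $J$ check times;
- the last time $n$.

Call the reference, recorder and arc times *active*, and the others *idle*. Put $\omega_l=X_{c_l}$.

For numbers $y_k$ indexed by the active times, let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ be the sums of $y_e$ over the arcs entering and leaving a vertex $u$, with $\mathrm{in}(o)=y_1$. There is one check time for each of the linear forms

$$\mathrm{in}(u)-\mathrm{out}(u),\qquad y_{l^+}+y_{l^-}-2y_1,\qquad \sum_{e\in E_l}a(e)y_e-y_{i(l)^+}+y_{i(l)^-},\tag{A.1}$$

where $u\notin V_M$ and $1\le l\le M$. Write the form belonging to check time $j$ as $v_j=\sum_kA_{jk}y_k$. Then $|A_{jk}|\le2$ and $3M\le J\le n$.

Set $\theta=n^{-6}$ and $N=n^{\lceil11/\delta\rceil}$. By padding the formula, we may assume that $n$ is large. The means are zero except for

$$\begin{aligned}
\nu_{l^\pm,c_l}&=\pm\tfrac12, &\qquad \nu_{kj}&=\theta A_{jk}\quad(k\text{ active},\ j\text{ a check time}),\\
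\nu_{kn}&=\tfrac12\quad(k\text{ idle}), &\nu_{kj}&=\tfrac12\quad(n<k\le j\le N).
\end{aligned}$$

This table is computable in polynomial time.

**Step III. How well the change can be hidden.** Let $\rho^*$ be the minimum of $\mathbf E_0|L_w-1|$ over the weights in (2). We show that

$$\rho^*\le4n^{-10}\ \text{ if the formula is true},\qquad \rho^*\ge n^{-9}/144\ \text{ if it is false}.\tag{A.2}$$

Given $w$, put $y_{l^\pm}=w_{l^\pm}(1\pm\omega_l/2)$, and $y_k=w_k$ at the other active times. These variables are determined before the first check time, and

$$L_w=\sum_{k\text{ active}}y_k\prod_{j\text{ check}}(1+\theta A_{jk}X_j)+\sum_{k\text{ idle}}w_k(1+X_n/2).\tag{A.3}$$

Suppose the formula is true. Give weight $1/(1+3M)$ to the reference time, to each recorder time, and to each arc used by a winning strategy. Give weight zero to all other times. Then $\sum y_k=1$ and all the forms (A.1) vanish. Expanding (A.3) gives

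$$|L_w-1|\le e^{2J\theta}-1-2J\theta\le4n^2\theta^2=4n^{-10}.$$

Now suppose the formula is false. Take any $w$, and put $\rho=\mathbf E_0|L_w-1|$ and $\beta=3\rho/\theta$. Multiplying $L_w-1$ by $X_n$ and taking expectations shows that the expected idle weight is at most $2\rho$. Multiplying instead by $X_j\operatorname{sgn}(v_j)$ gives $\theta\mathbf E_0|v_j|\le\rho+2\rho$. Hence

$$\mathbf E_0|v_j|\le\beta\quad\text{for every check time }j.\tag{A.4}$$

Assume for a contradiction that $\beta<1/(48M^2J)$. Let $\mu=w_1$, which is a constant, and let $F_l=\sum_{e\in E_l}w_e$. Summing the vertex checks gives $\mathbf E_0|F_l-\mu|\le J\beta$. The normalization of $w$ now gives

$$1\le(1+3M)\mu+M\beta+MJ\beta+2\rho\le4M\mu+3MJ\beta,$$

so $\mu>1/(8M)$.

The recorder check for $l$ equals $Z+Z'\omega_l/2$, where $Z=w_{l^+}+w_{l^-}-2\mu$ and $Z'=w_{l^+}-w_{l^-}$ are determined before $\omega_l$. Thus $\mathbf E_0|Z|\le\beta$ and $\mathbf E_0|Z'|\le2\beta$. Since $y_{l^+}-y_{l^-}=\mu\omega_l+Z'+Z\omega_l/2$, the last checks in (A.1) give

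$$\mathbf E_0\Big|\sum_{e\in E_l}a(e)w_e-\mu\omega_{i(l)}\Big|\le4\beta.$$

The weight on the arcs of $E_l$ with the wrong sign is $\frac12\big(F_l-\omega_{i(l)}\sum_{e\in E_l} a(e)w_e\big)$. Its expectation is therefore at most $(J+4)\beta/2$.

Consider a player who, at $u$, takes the outgoing arc $e$ with probability $w_e/\max\{\mathrm{in}(u),\mathrm{out}(u)\}$ and otherwise resigns. This is a valid randomized strategy: the weights on $E_l$ involve no coin after $\omega_l$, and the other observations can be simulated privately.

Condition on the observations, and let the walk continue after a move with the wrong sign. By induction it reaches $u$ with probability at most $\mathrm{in}(u)/\mu$, and uses $e$ with probability at most $w_e/\mu$. It resigns at $u$ with probability at most $(\mathrm{in}(u)-\mathrm{out}(u))^+/\mu$. The overall probability of losing is therefore at most

$$\frac{J\beta+M(J+4)\beta/2}{\mu}\le24M^2J\beta<\frac12.$$

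This contradicts Step I. Hence $\beta\ge1/(48n^3)$, which proves (A.2).

**Step IV. From $\rho^*$ to the minimax delay.** Let $w$ attain $\rho^*$. For $k\le n$, the observations after time $n$ are fair coins under $\mathbf P_k$. Every test therefore satisfies

$$\mathcal J_L(T)\ge\sum_{k\le n}\mathbf E_k[w_k(T-k)^+]\ge\mathbf E_0[L_w(T-1)]-(n-1)\ge\mathbf E_0T-N\rho^*-n.\tag{A.5}$$

Conversely, the functions $L_w$ form the convex hull of the densities of the laws $\mathbf P_k(\cdot\mid X_1,\dots,X_{k-1})$, $k\le n$. By the finite-dimensional minimax theorem, there is a function $\psi(X_1,\dots,X_n)\in[-1,1]$ such that

$$\mathbf E_k[\psi\mid X_1,\dots,X_{k-1}]\ge\mathbf E_0\psi+\rho^*$$

for every $k\le n$ and every history.

Let $T$ signal at time $n$ with probability $\frac12+\frac14(\psi-\mathbf E_0\psi)$. Otherwise let it signal at the first $j\ge2n$ for which the last $n$ observations sum to at least $n/4$, with $T=N+1$ if there is none. By Hoeffding's inequality, a given window errs with probability at most $e^{-n/32}\le N^{-2}$, both when its means are $0$ and when they are $\frac12$.

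Thus $\mathbf E_0T\ge N/2$. The conditional delay is at most $n+1$ for $k>n$, and at most $n+N(\frac12-\frac14\rho^*)$ for $k\le n$. Since $\rho^*\le2$,

$$\mathcal D_L(N/2)\le N/2-N\rho^*/4+n+1.\tag{A.6}$$

Take $d=N/2-Nn^{-9}/576+n+1$. A false formula gives (a), by (A.2) and (A.6). Both $N^{1-\delta}$ and $n$ are at most $Nn^{-10}$, so for large $n$ a true formula gives (b), by (A.2) and (A.5). ∎

### Proof of Corollary 1

In case (a) there are circuits satisfying two inequalities. First, $\mathbf E_0T\ge N/2$. Second, for every $k$ and every value of the earlier observations and random bits, the conditional delay is at most $d+N^{1-\delta}$. In case (b), every choice of circuits violates one of these by more than $N^{1-\delta}$.

For given circuits, $k$ and past, simulation distinguishes satisfaction from such a violation in randomized polynomial time. By Lautemann (1983), whose proof applies to promise problems, a $\Pi_2^p$ predicate also does so. Prefixing "there exist circuits such that, for all $k$ and all pasts" gives a $\Sigma_3^p$ predicate separating (a) from (b). Since PSPACE is closed under complements, it equals $\Sigma_3^p$. ∎

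### Proof of Theorem 2

**Step I. Tables evaluated on demand.** We describe the algorithm as if it formed tables indexed by all histories and by a polynomial number of grid points. A *round* forms a new table. Each entry uses independent random numbers, polynomially many operations, and polynomially many entries of earlier tables.

Every expectation that we estimate has polynomially bounded summands and is needed to inverse-polynomial accuracy. The logarithm of the total number of entries is polynomial. By Hoeffding's inequality, polynomial sample sizes make all entries accurate simultaneously with probability at least $1-2^{-N}$. We work on this event.

In practice an entry is computed only when first requested, and is then stored. This does not alter the joint law of the entries. An entry of round $r$ costs $(NS/\varepsilon)^{O(r)}$, so it suffices to use $O(\log^4(N/\varepsilon))$ rounds.

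**Step II. Smoothing.** Let $h(s)=-s\log s-(1-s)\log(1-s)$ and $\ell=\log(N+1)$. For $\eta>0$, put

$$\phi(q)=\eta\log(1+e^{q/\eta})=\max_{0\le s\le1}\{sq+\eta h(s)\}.$$

The maximum is attained at $s=\phi'(q)$. For this $s$ and $z=(Q-q)/\eta$,

$$\begin{aligned}\phi(Q)-sQ-\eta h(s)&=\eta\big\{(1-s)z+\log[1-(1-s)(1-e^{-z})]\big\}\\&\le\eta(1-s)(z-1+e^{-z}).\end{aligned}$$

Consequently, if $0\le Q-q\le m\eta$ and $m\ge1$, then

$$\phi(Q)-sQ-\eta h(s)\le(1-s)(m-0.6)\eta+\xi.\tag{A.7}$$

Here $\xi$ is a sufficiently small inverse polynomial in $N/\varepsilon$. The term $\xi$ lets us replace $\phi'$ by a nondecreasing rounding of it to $O(\log(N/\varepsilon))$ bits, which we do from now on. The factor $1-s$ is the probability of stopping. It prevents the main error term from accumulating over time.

Consider a stopping problem with at most $N$ decisions. Let $G_\eta$ be its value when a decision to continue with probability $s$ earns a bonus $\eta h(s)$. Along any path, $\sum_i s_1\cdots s_{i-1}h(s_i)$ is the entropy of a distribution on at most $N+1$ points. Hence

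$$G_0\le G_\eta\le G_0+\eta\ell.\tag{A.8}$$

An *improvement* takes a table $g$ with $0\le G_\eta-g\le m\eta$, where $m\ge1$, and produces a rule whose value with bonus is at least $G_\eta-(m-0.55)\eta$ from every state. Estimate this value within $\xi$ and subtract $\xi$. The new table satisfies the same condition with $m-\frac12$ in place of $m$.

Suppose now that $0\le G_0-g\le\sigma$, and take $\eta=\sigma/(2+2\ell)$. By (A.8), we may start with $m=2+3\ell$. After $O(\ell)$ improvements, $0\le G_\eta-g\le\eta$. Then $g-\eta\ell$ underestimates $G_0$ by at most $\sigma/2$. One more improvement gives a rule whose value without bonus is at least $G_0-\sigma/2$. Thus $O(\ell)$ improvements halve the error.

**Step III. Ordinary stopping problems.** Consider a simulable Markov chain on the table indices which makes at most $N$ moves before being killed. Suppose its transition rewards $r$ are bounded by a polynomial in $N/\varepsilon$. Let

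$$K(z)=\mathbf E[r+K(z')^+],\tag{A.9}$$

where $z'$ is the next state and the last term is omitted on killing. We claim that $K$, and a nearly optimal stopping rule, can be tabulated to any inverse-polynomial accuracy in $O(\log^2(N/\varepsilon))$ rounds.

The value with bonus satisfies $K_\eta(z)=\mathbf E[r+\phi(K_\eta(z'))]$. Given $g$, continue at $z'$ with probability $s=\phi'(g(z'))$. By (A.7), the shortfall $e$ of this rule from $K_\eta$ satisfies

$$e(z)\le\mathbf E[(1-s)(m-0.6)\eta+s\,e(z')]+\xi.$$

Backward induction gives $e\le(m-0.6)\eta+N\xi$, so this is an improvement. Starting from a constant lower bound for $K$, Step II proves the claim.

**Step IV. Lorden's constraint.** Fix $d\in[\varepsilon/2,N+1]$. We consider histories of positive $\mathbf P_0$-probability. Say that a test *passes* a history if it raises no alarm there. After a history $x$ of length $k-1$ has been passed, $T-k$ is the number of further passes.

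Write $x'$ for the next history and $\Lambda$ for its last likelihood ratio. By (1), there is a single post-change law for the future of $x$. In Steps IV–VI, $\mathbf E_0$ and $\mathbf E_1$ denote the pre-change and post-change expectations given $x$.

A rule started at $x$ chooses a passing probability $s$ at each later history, possibly using fresh randomization. Let $R$ and $D$ be its expected numbers of passes under $\mathbf E_0$ and $\mathbf E_1$. Let $H$ be the $\mathbf E_0$-expectation of the sum of $h(s)$ over its decisions. Call the rule *admissible* if $D\le d$ and the same bound holds conditionally on the past after every pass. For $y\ge0$, define

$$G_\eta(x,y)=\sup_{\text{admissible}}(R+\eta H-yD),\qquad Q(x,y)=1-y+G_\eta(x,y).$$

Both functions are nonincreasing in $y$. Also $0\le G_0\le N$, (A.8) holds, and

$$1+G_0(\varnothing,0)=\Gamma(d):=\sup\{\mathbf E_0T:\mathcal J_L(T)\le d\}.$$

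For $\hat y\ge y$, an admissible rule has $-yD\le(\hat y-y)d-\hat yD$. Condition on its first step, and use the identity $\mathbf E_1[\,\cdot\,]=\mathbf E_0[\Lambda\,\cdot\,]$ for that step. Since its continuation is admissible,

$$G_\eta(x,y)\le(\hat y-y)d+\mathbf E_0\,\phi\big(Q(x',\hat y\Lambda)\big).\tag{A.10}$$

We will apply Step II starting from $g=0$ and $\sigma=N$. Then $\eta(1+\ell)\le N/2$ throughout, and hence

$$Q(x,y)\le-\eta\qquad(y\ge2N).\tag{A.11}$$

**Step V. The floors.** Take $1/\xi$ to be an integer, and let the grid consist of the multiples of $\xi$ in $[0,\bar y]$, where $\bar y=\lceil8N^2/d\rceil$. Write $[y]$ for the largest grid point not exceeding $y$.

Suppose that $g$ is nonincreasing in $y$ and that $0\le G_\eta-g\le m\eta$ on the grid, with $m\ge1$. Put

$$s(x,y)=\phi'(1-y+g(x,y))\quad(y<2N),\qquad s(x,y)=0\quad(y\ge2N).$$

Let $d'=d-2N\xi$. Set $\Delta=0$ on histories of length $N$, and define

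$$\Delta(x,y)=\mathbf E_1\Big[s(x',[y\Lambda])\big(1+\min\{d',\Delta(x',[y\Lambda])\}\big)\Big].\tag{A.12}$$

By induction, $\Delta$ is nonincreasing in $y$. The post-change probability that $\bar y\Lambda<2N$ is at most $2N/\bar y$. Therefore $\Delta(x,\bar y)\le2N^2/\bar y\le d/4$.

The function $K=d'-\Delta$ solves (A.9) for the following chain. Draw $x'$ under the post-change law. With probability $s(x',[y\Lambda])$, move to $(x',[y\Lambda])$ with reward $-1$. Otherwise, or if $x$ has length $N$, kill the chain with reward $d'$.

Step III, run with its own smaller tolerance, therefore gives a table $\hat\Delta$ within $\xi$ of $\Delta$. Taking running minima makes $\hat\Delta$ nonincreasing in $y$ and preserves this accuracy.

If $\hat\Delta(x,0)\le d'$, let $b(x)=0$. Otherwise $\hat\Delta(x,\cdot)$ crosses $d'$ between two adjacent grid points. Let $b(x)$ be random on these two points, with $\mathbf E_b\hat\Delta(x,b)=d'$. In both cases, for every grid point $y$,

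$$\mathbf E_b\hat\Delta(x,\max\{y,b\})=\min\{d',\hat\Delta(x,y)\}.\tag{A.13}$$

Define a rule from $(x,y)$ as follows. With the next step's randomization, draw $b(x)$ and put $\hat y=\max\{y,b(x)\}$. Observe $x'$ and put $Y'=[\hat y\Lambda]$. Pass with probability $s(x',Y')$, and continue from $(x',Y')$.

Let $D(x,y)$ be this rule's expected number of post-change passes, and $D^+(x,\hat y)$ the same expectation given $\hat y$. Comparing its recursion with (A.12) and (A.13) introduces an error of at most $2\xi$ per step. Thus

$$\big|D(x,y)-\min\{d',\Delta(x,y)\}\big|\le2N\xi.$$

In particular $D(x,y)\le d$ everywhere, so the rule is admissible.

If $\hat y>y$ has positive probability, then $\hat\Delta(x,y)>d'$, and so $D(x,y)\ge d-5N\xi$. The possible values of $\hat y$ differ by at most $\xi$. It follows that

$$\mathbf E_b\big[(\hat y-y)(d-D^+(x,\hat y))\big]\le6N\bar y\xi.\tag{A.14}$$

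**Step VI. This rule is an improvement.** Let $\tilde G(x,y)$ be its value $R+\eta H-yD$, and put $e=G_\eta-\tilde G\ge0$. With primes referring to the continuation from $(x',Y')$,

$$\tilde G(x,y)=\mathbf E_b[(\hat y-y)D^+]+\mathbf E_b\mathbf E_0\big[s(1+R'+\eta H')+\eta h(s)-\hat y\Lambda s(1+D')\big].$$

Whenever $s>0$, we have $\hat y\Lambda\le Y'+\xi$. Also $1+D'\le N$. By (A.14),

$$\tilde G(x,y)\ge\mathbf E_b(\hat y-y)d+\mathbf E_b\mathbf E_0\big[s\big(Q(x',Y')-e(x',Y')\big)+\eta h(s)\big]-7N\bar y\xi.$$

Average (A.10) over $b$, use $Q(x',\hat y\Lambda)\le Q(x',Y')$, and subtract. The terms containing $d$ cancel, leaving

$$e(x,y)\le\mathbf E_b\mathbf E_0\big[\phi(Q)-sQ-\eta h(s)+s\,e(x',Y')\big]+7N\bar y\xi,$$

where $Q=Q(x',Y')$. If $Y'<2N$, inequality (A.7) applies. If $Y'\ge2N$, then $s=0$ and (A.11) gives $\phi(Q)\le\eta\exp(-1)<0.4\eta$, so (A.7) holds again. Backward induction yields

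$$e\le(m-0.6)\eta+8N^2\bar y\xi\le(m-0.55)\eta.$$

The value $\tilde G$ is estimated by running the rule under both laws. Replacing the new table by $\max_{y'\ge y}g(x,y')$ restores monotonicity and preserves its bounds, because $G_\eta$ is nonincreasing in $y$.

Each improvement takes $O(\log^2(N/\varepsilon))$ rounds. By Step II, $O(\log^2(N/\varepsilon))$ improvements reach accuracy $\varepsilon_1=\varepsilon/(4N)$. We obtain a number $g_d\in[\Gamma(d)-\varepsilon_1,\Gamma(d)]$ and a test $T_d$ with

$$\mathcal J_L(T_d)\le d,\qquad\mathbf E_0T_d\ge\Gamma(d)-\varepsilon_1.$$

**Step VII. Meeting the run-length constraint.** Carry out the construction separately for $d=\varepsilon/2,\varepsilon,3\varepsilon/2,\dots$, up to the first value that is at least $N$. Choose the least $d$ with $g_d\ge\gamma-\varepsilon_1$. The last value qualifies, and so does every value above $\mathcal D_L(\gamma)$. Hence

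$$d\le\mathcal D_L(\gamma)+\varepsilon/2,\qquad\mathbf E_0T_d\ge\gamma-\varepsilon/(2N).$$

Let $T$ postpone an alarm of $T_d$ by one step with probability $\varepsilon/2$. Then $\mathcal J_L(T)\le d+\varepsilon/2$. If $\mathbf E_0T_d<\gamma\le N$, then $\mathbf P_0(T_d\le N)\ge1/N$, so postponement adds at least $\varepsilon/(2N)$ to the run length. In all cases $\mathbf E_0T\ge\gamma$. Consequently

$$\mathcal D_L(\gamma)\le\mathcal J_L(T)\le d+\varepsilon/2\le\mathcal D_L(\gamma)+\varepsilon.$$

Step I gives the cost (3). ∎

### Proof of Theorem 3

For $0<d\le N+1$, put

$$f_0(T)=\mathbf E_0T-\gamma,\qquad f_k(T)=d\,\mathbf P_0(T\ge k)-\mathbf E_k(T-k)^+\quad(1\le k\le N).$$

Let $(\alpha_0,\dots,\alpha_N)$ be a probability vector, and set $\alpha_{N+1}=0$. The change of measure used by Han, Tsung and Xian (2019) gives

$$\sum_k\alpha_kf_k(T)=\text{constant}+\mathbf E_0\sum_{j=1}^{T-1}(\alpha_0+d\alpha_{j+1}-Y_j),\qquad Y_j=\sum_{k=1}^j\alpha_k\prod_{i=k}^j\Lambda_i^{(k)}.$$

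Each summand is at most $N+1$, so nothing is lost by forcing an alarm when $Y_j>N(N+1)$. The rewards are then polynomially bounded. Step III of the preceding proof supplies a test maximizing this expression within any inverse-polynomial $\xi$.

Apply the multiplicative weights algorithm of Freund and Schapire (1999) to $\alpha$, using these tests as responses and estimating each $f_k$ within $\xi$. With $N+1$ payoffs of size $O(N)$, its average regret is at most $\xi$ after $O(N^2\xi^{-2}\log N)$ iterations. The uniform mixture $\bar T$ of the responses therefore satisfies

$$\min_kf_k(\bar T)\ge\sup_T\min_kf_k(T)-4\xi.$$

The iterations share only the vector $\alpha$, so their costs add.

If $d>\mathcal D_P(\gamma)$, the supremum is nonnegative. Choose the least positive multiple $d$ of $\varepsilon/4$ for which all the estimated $f_k(\bar T)$ are at least $-5\xi$. Then $d\le\mathcal D_P(\gamma)+\varepsilon/4$, and every $f_k(\bar T)\ge-6\xi$.

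Estimate the probabilities $\mathbf P_0(\bar T\ge k)$ within $\xi$. If an estimate first falls below $2\sqrt\xi$ at $k^*$, replace $\bar T$ by $\min\{\bar T,k^*-1\}$. Every nonzero survival probability is now at least $\sqrt\xi$. Hence

$$\mathcal J_P(\bar T)\le d+6\sqrt\xi,\qquad\mathbf E_0\bar T\ge\gamma-6\xi-3N\sqrt\xi.$$

Choose $\xi$ so that these two errors are at most $\varepsilon/4$ and $\varepsilon/(2N)$, respectively. Postponing the alarm as in Step VII gives $\mathbf E_0T\ge\gamma$ and

$$\mathcal D_P(\gamma)\le\mathcal J_P(T)\le d+3\varepsilon/4\le\mathcal D_P(\gamma)+\varepsilon.\qquad∎$$

## References

Cen, S., Cheng, C., Chen, Y., Wei, Y. and Chi, Y. (2022) Fast global convergence of natural policy gradient methods with entropy regularization. *Oper. Res.*, **70**, 2563–2578.

Cetin, S., Chen, Y. and Goldberg, D. A. (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

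Condon, A., Feigenbaum, J., Lund, C. and Shor, P. (1997) Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, **26**, 369–400.

Freund, Y. and Schapire, R. E. (1999) Adaptive game playing using multiplicative weights. *Games Econom. Behav.*, **29**, 79–103.

Goldberg, D. A. and Chen, Y. (2018) Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

Han, D., Tsung, F. and Xian, J. (2019) Optimal sequential tests for monitoring changes in the distribution of finite observation sequences. arXiv:1907.13421.

Karatzas, I. and Shreve, S. E. (1984) Connections between optimal stopping and singular stochastic control I. Monotone follower problems. *SIAM J. Control Optim.*, **22**, 856–877.

Kearns, M., Mansour, Y. and Ng, A. Y. (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*, **49**, 193–208.

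Lai, T. L. (1998) Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory*, **44**, 2917–2929.

Lautemann, C. (1983) BPP and the polynomial hierarchy. *Inform. Process. Lett.*, **17**, 215–217.

Liang, Y., Tartakovsky, A. G. and Veeravalli, V. V. (2023) Quickest change detection with non-stationary post-change observations. *IEEE Trans. Inform. Theory*, **69**, 3400–3414.

Lorden, G. (1971) Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, **42**, 1897–1908.

Marcet, A. and Marimon, R. (2019) Recursive contracts. *Econometrica*, **87**, 1589–1631.

Moustakides, G. V. (1986) Optimal stopping times for detecting changes in distributions. *Ann. Statist.*, **14**, 1379–1387.

Moustakides, G. V. (2008) Sequential change detection revisited. *Ann. Statist.*, **36**, 787–807.

Page, E. S. (1954) Continuous inspection schemes. *Biometrika*, **41**, 100–115.

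Papadimitriou, C. H. (1985) Games against nature. *J. Comput. System Sci.*, **31**, 288–301.

Pollak, M. (1985) Optimal detection of a change in distribution. *Ann. Statist.*, **13**, 206–227.

Ritov, Y. (1990) Decision theoretic optimality of the CUSUM procedure. *Ann. Statist.*, **18**, 1464–1469.

Shamir, A. (1992) IP = PSPACE. *J. ACM*, **39**, 869–877.

Shen, A. (1992) IP = PSPACE: simplified proof. *J. ACM*, **39**, 878–880.

Tajer, A. (2026) Pollak's minimax quickest change detection: non-asymptotic optimality. arXiv:2608.29491.

Tsitsiklis, J. N. and Athans, M. (1985) On the complexity of decentralized decision making and detection problems. *IEEE Trans. Automat. Control*, **30**, 440–446.
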